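# A Short Proof of the Equivalence of Well-Posedness by Perturbations for Convex Minimization and Subdifferential Inclusions under Bounded Excess

Claude

*Autonomous unpublished manuscript*

**Abstract.** For families of proper lower-semicontinuous convex functions, bounded from below on a Banach space, Lemaire, Ould Ahmed Salem, and Revalski proved that well-posedness by perturbations passes from the subdifferential inclusion to the minimization problem. They obtained the converse when the solution set is bounded, or when its excess over the sets of approximate minimizers tends to zero. We prove the converse directly, in both cases at once, from one explicit convex combination and two inequalities. The argument requires only that the excess be eventually bounded.

**Key Words.** Well-posedness by perturbations, convex functions, subdifferentials, minimizing sequences, stationary sequences.

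## 1. Introduction

Well-posedness in the sense of Tykhonov (Ref. 1) asks that points with almost optimal value lie near the solution. Zolezzi (Refs. 2–3) asked the same of almost optimal points of nearby problems, which gives well-posedness by perturbations. For a convex function, one may also measure approximate optimality by the size of a subgradient. Lemaire, Ould Ahmed Salem, and Revalski (Ref. 4, Theorem 2.1) showed that the two measures lead to the same notion of well-posedness by perturbations, under either of two hypotheses on the solution set.

As reported in Ref. 4, the case of a single function is due to Lemaire (Ref. 5), and a similar result holds for diagonal well-posedness (Ref. 6). For a single function, the subject belongs to the theory of conditioning, which relates the growth of a function away from its minimizers to the size of its subgradients (Refs. 7–9). Analogues for variational inequalities have also been studied; see e.g. Ref. 10.

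Our purpose is to simplify the proof of the theorem of Ref. 4. One implication follows at once from the Brøndsted–Rockafellar theorem, and we keep that argument. The work lies in the converse. There, Ref. 4 joins an almost stationary point to an almost minimizing point and applies well-posedness at an intermediate point of the segment. We borrow this idea, but choose the intermediate point differently. In Ref. 4, the point is defined along a subsequence, within a proof by contradiction, in terms of the norm of the subgradient. The two hypotheses then need separate constructions and separate contradictions. Here, its position on the segment is an explicit function of the distance to be estimated. That distance can then be read off from the triangle inequality, with no auxiliary result and no conditioning function.

Throughout, $X$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. For $x\in X$ and nonempty $C,D\subset X$, we write

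$$d(x,D):=\inf_{y\in D}\|x-y\|,\qquad e(C,D):=\sup_{y\in C}d(y,D).$$

The triangle inequality gives $d(x,D)\le d(x,C)+e(C,D)$. For a proper convex function $g:X\to\mathbb R\cup\{+\infty\}$, we put

$$\epsilon\text{-}\operatorname{Argmin}g:=\{x\in X:\ g(x)\le\inf g+\epsilon\},$$

$$\partial g(x):=\{x^*\in X^*:\ g(y)\ge g(x)+\langle y-x,x^*\rangle,\ \forall y\in X\}.$$

Section 2 contains the definitions, the theorem, and its proof. For completeness, Section 3 proves the case of the Brøndsted–Rockafellar theorem that is used.

## 2. Well-Posedness by Perturbations

Let $P$ be a set of parameters with a notion of convergent sequence, and let $p^*\in P$. Let $\tilde f:X\times P\to\mathbb R\cup\{+\infty\}$. As in Ref. 4, each $\tilde f(\cdot,p)$ is assumed proper, lower semicontinuous, convex, and bounded from below. Set

$$f:=\tilde f(\cdot,p^*),\qquad S:=\operatorname{Argmin}f=\{x\in X:\ 0\in\partial f(x)\}.$$

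Whenever a sequence $\{p_n\}\subset P$ is given, we abbreviate

$$f_n:=\tilde f(\cdot,p_n),\qquad A_n:=(1/n)\text{-}\operatorname{Argmin}f_n\neq\emptyset.$$

A sequence $\{x_n\}\subset X$ is *asymptotically minimizing* for $\{p_n\}$ if $f_n(x_n)-\inf f_n\to0$. It is *asymptotically stationary* for $\{p_n\}$ if, for all large $n$, there are $x_n^*\in\partial f_n(x_n)$ with $\|x_n^*\|\to0$. Changing finitely many $x_n$ affects neither property, so it is enough to construct such sequences for large $n$.

**Definition 2.1.** See Refs. 2–4. The minimization problem for $f$ is *well-posed by perturbations* if $S\ne\emptyset$ and, whenever $p_n\to p^*$, every asymptotically minimizing sequence $\{x_n\}$ for $\{p_n\}$ satisfies $d(x_n,S)\to0$. The inclusion problem for $\partial f$ is *well-posed by perturbations* if the same holds with asymptotically stationary sequences.

We recall a classical result, which is needed only for part (a) of the theorem.

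**Lemma 2.1.** See Brøndsted and Rockafellar, Ref. 11. Let $g$ be proper, lower semicontinuous, convex, and bounded from below on $X$. If $\epsilon>0$ and $g(x)\le\inf g+\epsilon^2$, then there are $u\in X$ and $u^*\in\partial g(u)$ with $\|u-x\|\le\epsilon$ and $\|u^*\|\le\epsilon$.

The next statement contains Theorem 2.1 of Ref. 4, where the excess in (1) is required to tend to zero.

**Theorem 2.1.** Let $X$ be a real Banach space, and let each $\tilde f(\cdot,p)$ be proper, lower semicontinuous, convex, and bounded from below.

(a) If the inclusion problem for $\partial f$ is well-posed by perturbations, then so is the minimization problem for $f$.

(b) The converse holds if $S$ is bounded, or if every sequence $p_n\to p^*$ satisfies

$$\limsup_{n\to\infty}e(S,A_n)<+\infty.\tag{1}$$

**Proof.** The two problems share the solution set $S$, which is nonempty in both parts. Fix $p_n\to p^*$.

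(a) Let $\{x_n\}$ be asymptotically minimizing. Choose positive $\epsilon_n\to0$ with $f_n(x_n)\le\inf f_n+\epsilon_n^2$ for large $n$. Lemma 2.1 yields an asymptotically stationary sequence $\{u_n\}$ with $\|u_n-x_n\|\le\epsilon_n$. Hence, $d(x_n,S)\le\epsilon_n+d(u_n,S)\to0$.

(b) Let the minimization problem be well-posed by perturbations. If $S$ is bounded, then (1) holds too: for any choice of $a_n\in A_n$, we have $d(a_n,S)\to0$ and $e(S,A_n)\le\operatorname{diam}S+d(a_n,S)$. Thus, there is $M>0$ with $e(S,A_n)<M$ for large $n$.

Let $x_n^*\in\partial f_n(x_n)$ with $\|x_n^*\|\to0$, and put $d_n:=d(x_n,S)$. For large $n$, we have $d(x_n,A_n)<d_n+M$, so we can pick $z_n\in A_n$ with $\|x_n-z_n\|\le d_n+M$. Define

$$t_n:=\frac{2M}{d_n+2M}\in(0,1],\qquad y_n:=t_nx_n+(1-t_n)z_n.$$

Convexity and the subgradient inequality $f_n(x_n)\le f_n(z_n)+\|x_n^*\|\,\|x_n-z_n\|$ give

$$f_n(y_n)\le f_n(z_n)+t_n(d_n+M)\|x_n^*\|\le\inf f_n+1/n+2M\|x_n^*\|.\tag{2}$$

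Since $\|x_n-y_n\|=(1-t_n)\|x_n-z_n\|$, the triangle inequality gives

$$d(y_n,S)\ge d_n-(1-t_n)(d_n+M)=\frac{Md_n}{d_n+2M}.\tag{3}$$

By (2), $\{y_n\}$ is asymptotically minimizing, so $d(y_n,S)\to0$. The function $r\mapsto Mr/(r+2M)$ is positive and increasing for $r>0$, so (3) yields $d_n\to0$. □

**Remark 2.1.** The proof of (b) uses neither the completeness of $X$ nor the lower semicontinuity of the functions.

Condition (1) covers problems to which neither hypothesis of Ref. 4 applies.

**Example 2.1.** Let $X=\mathbb R$, $P=[0,1]$, $p^*=0$, and

$$\tilde f(x,0):=\max\{-x,0\},\qquad\tilde f(x,p):=\max\{1-x,0\},\quad\text{if }p>0.$$

The set $S=[0,+\infty)$ is unbounded. The minimization problem is well-posed by perturbations, because $\inf\tilde f(\cdot,p)=0$ and $\tilde f(x,p)\ge d(x,S)$. The excess $e(S,A_n)$ equals $0$ if $p_n=0$, and $1-1/n$ if $p_n>0$. Thus, (1) always holds, although the excess tends to $1$ for $p_n=1/n$.

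**Remark 2.2.** The same computation gives information when the excess is unbounded. Suppose that the minimization problem is well-posed by perturbations. Let $p_n\to p^*$, let $x_n^*\in\partial f_n(x_n)$, and assume that

$$M_n:=1+e(S,A_n)<+\infty,\qquad M_n\|x_n^*\|\to0.$$

Use $M_n$ in place of $M$. Then, (2) still shows that $\{y_n\}$ is asymptotically minimizing, and the right side of (3) is at least $d_n/(d_n+2)$. Therefore, $d(x_n,S)\to0$.

Mere boundedness of $M_n\|x_n^*\|$ is not enough, even when $\|x_n^*\|\to0$. This is seen from Example 2.1 of Ref. 4, in which $X=\mathbb R$, $P=[0,1]$, $p^*=0$, and

$$\tilde f(x,0)=\max\{1-x,0\},\qquad\tilde f(x,p)=\max\{1-px,0\},\quad\text{if }p>0.$$

Here, $S=[1,+\infty)$. The minimization problem is well-posed by perturbations, since all infima are zero and $\tilde f(x,p)\le\epsilon<1$ forces $x\ge1-\epsilon$. For $p_n=1/n$ and $x_n=1/2$, we have $x_n^*=-1/n$ and $A_n=[n-1,+\infty)$. So $M_n\|x_n^*\|\to1$, while $d(x_n,S)=1/2$.

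## 3. The Brøndsted–Rockafellar Step

Lemma 2.1 is used without proof in Ref. 4. We include a proof, so that Theorem 2.1 rests only on completeness and the Hahn–Banach theorem. It is a variant of the standard descent and separation argument (Refs. 11–12), written with the Pasch–Hausdorff envelope, and we claim no novelty for it.

**Proof of Lemma 2.1.** The function

$$h(v):=\inf_{w\in X}\{g(w)+\epsilon\|w-v\|\},\qquad v\in X,$$

is finite, convex, and $\epsilon$-Lipschitz, and $h\le g$. Starting from $u_0:=x$, choose $u_{k+1}$ with

$$g(u_{k+1})+\epsilon\|u_{k+1}-u_k\|\le\min\{g(u_k),\ h(u_k)+2^{-k}\}.\tag{4}$$

If $h(u_k)=g(u_k)$, one can take $u_{k+1}=u_k$. Otherwise, the right side exceeds the infimum $h(u_k)$, so a choice is again possible. Summing the first bound in (4), we obtain

$$\epsilon\sum_{k\ge0}\|u_{k+1}-u_k\|\le g(x)-\inf g\le\epsilon^2.$$

Hence, $\{u_k\}$ converges to some $u$ with $\|u-x\|\le\epsilon$. The second bound in (4) and the lower semicontinuity of $g$ give $g(u)\le h(u)$. By the Hahn–Banach theorem, the continuous convex function $h$ has a subgradient $u^*$ at $u$, and $\|u^*\|\le\epsilon$ because $h$ is $\epsilon$-Lipschitz. Finally,

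$$g(v)\ge h(v)\ge h(u)+\langle v-u,u^*\rangle\ge g(u)+\langle v-u,u^*\rangle,\qquad\forall v\in X,$$

that is, $u^*\in\partial g(u)$. □

## 4. Conclusions

For convex functions bounded from below, and under the bounded excess condition (1), the passage from well-posedness by perturbations of the minimization problem to that of the inclusion reduces to inequalities (2) and (3). The first says that $y_n$ is almost minimizing. The second says that $y_n$ can be close to the solution set only if $x_n$ is. For a well-posed minimization problem, each of the two hypotheses of Ref. 4 implies (1), so one argument serves for both.
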